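\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[left=31mm,right=31mm,top=30mm,bottom=24mm]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\bibpunct{(}{)}{;}{a}{,}{,}

\DeclareMathOperator{\E}{\mathsf{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{The minimax regret of linear contextual bandits\\ with feedback graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For linear contextual bandits with $K$ arms, dimension $d$, and a feedback graph of independence number $\alpha$, existing regret bounds are at best of order $\sqrt{dT\min\{\alpha,\log K,d\}}$. We show that for every graph with self-loops, directed or undirected, the minimax regret under i.i.d.~contexts is of order $\sqrt{dT\min\{\log(e\alpha),d\}}$ once $T$ exceeds a polynomial in $d$. The dependence on $\alpha$ is therefore logarithmic, and the number of arms plays no role. The rewards of different arms may be arbitrarily correlated, in a way that is unknown and changes with the context. Up to logarithmic factors in $T$, the upper bound extends to any sequence of features and graphs that is fixed in advance.
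\end{abstract}

\section{Introduction}

We study stochastic online learning with feedback graphs \citep{mannor2011,caron2012} when the mean rewards are linear in known features.

There are arms $[K]=\{1,\ldots,K\}$ and an unknown $\theta\in\R^d$ with $\|\theta\|\le1$. A \emph{context} $c=(x,G)$ consists of features $x_1,\ldots,x_K\in\R^d$ of norm at most $1$ and a graph $G$ on $[K]$, directed or undirected, that contains all self-loops. Let $N(a)$ be the out-neighborhood of arm $a$. A set of arms is independent if no edge, in either direction, joins two distinct members. We assume that every graph has independence number at most a known value $\alpha$. Round $t$ proceeds as follows.
\begin{itemize}
\item A context $c_t=(x_t,G_t)$ and a reward vector $X_t\in[-1,1]^K$ are drawn, independently of the past, from an unknown distribution $P$ under which $\E[X_{t,a}\mid c_t]=\ip{x_{t,a}}{\theta}$ for all $a$.
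\item The learner sees $c_t$ and pulls an arm $a_t$.
\item The learner observes $X_{t,b}$ for every $b$ in the out-neighborhood of $a_t$ in $G_t$.
\end{itemize}
Nothing else is assumed about the contexts or about the dependence between the coordinates of $X_t$. For a given context, write $\mu_a=\ip{x_a}{\theta}$ and $\Delta_a=\max_b\mu_b-\mu_a$. The pseudo-regret is
\[
\bar R_T=\E\left[\sum_{t=1}^T\Delta_{t,a_t}\right].
\]

In the model without features, \cite{lykouris2020} proved gap-dependent regret bounds for UCB-N and TS-N, and \cite{mehta2023} replaced a factor $\log T$ in those bounds by $\log_2(\alpha)+3$. Mehta points out that $\log\alpha$ is far preferable to $\log K$, because $K$ can be exponentially large while $\alpha$ is small. His bound still has a factor $\log(KT)$, and without features a dependence on $\log K$ is unavoidable even under full information. Large arm sets usually do come with features, however. We ask whether, in that case, the remaining $\log K$ can also be traded for $\log\alpha$.

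Two kinds of worst-case bounds are available for the linear model. An algorithm that ignores the graph can obtain regret $\sqrt{dT\min\{\log K,d\}}$, up to logarithmic factors in $T$ and iterated logarithms \citep{auer2002,chu2011,abbasi2011,li2019}; for a fixed action set, $d\sqrt T$ is attainable with no logarithm \citep{wang2026,gopalan2026}. An algorithm that uses the graph through a regression oracle obtains at best $\sqrt{\alpha dT}$ \citep{zhang2023,gong2023}, although those results cover general function classes. (\cite{singh2020} study instance-dependent regret in a related linear model.) Even if we disregard the extra logarithms, the best bound we know of is thus of order
\begin{align}
\sqrt{dT\min\{\alpha,\ \log K,\ d\}}. \label{eqn:old}
\end{align}

We improve this to
\begin{align}
\sqrt{dT\ell},\qquad\text{where }\ \ell:=\min\{\ln(e\alpha),\ d\}, \label{eqn:new}
\end{align}
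plus a term that does not depend on $T$ (Theorem~\ref{thm:upper}). We also prove a matching lower bound for \emph{every} graph (Theorem~\ref{thm:lower}), and we extend the upper bound to contexts that are not i.i.d.\ (Theorem~\ref{thm:oblivious}). For example, if $K=2^d$ and $\alpha=d$, then \eqref{eqn:old} is of order $d\sqrt T$, which is no better than bandit feedback. The true rate is $\sqrt{dT\log d}$, within a factor $\sqrt{\log d}$ of full information.

The source of the improvement is that one quadratic form can control the estimation errors in a whole neighborhood. A union bound is then needed over about $\alpha$ quadratic forms instead of $K$ arms. The main obstacle is correlation: least squares treats $K$ perfectly correlated observations as $K$ independent ones, and the covariance cannot be estimated for a context that appears only once. We deal with this by \emph{subtracting} the outer products of the observations from the design matrix, which then acts as a barrier in the spirit of \cite{batson2012}.

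We borrow several other ideas. Sample splitting, rescaled updates and Lemma~\ref{lem:compare} come from work on experimental design with random contexts \citep{zanette2021,zhang2021}. The induction between true and estimated gaps follows \cite{agarwal2014} and \cite{simchi2022}, and the layers in Section~\ref{sec:oblivious} are those of \cite{auer2002}.

\section{Preliminaries}

We write $\preceq$ for the semidefinite order, $\|y\|_M^2=y^\top My$, and $\|Z\|_{L^p}=(\E|Z|^p)^{1/p}$. The symbols $C,C_0,C_1$ denote universal constants, and $C$ may change from line to line. All ties are broken by fixed measurable rules.

We use two known facts, whose short proofs we include. The first appears in \cite{harutyunyan2018}.

\begin{lemma}\label{lem:dominate}
For every nonempty $S\subseteq[K]$, there is a distribution $\pi$ on $S$ such that $\sum_{a\in S:\,b\in N(a)}\pi_a\ge1/(2\alpha)$ for all $b\in S$.
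\end{lemma}

\begin{proof}
Let $\Gamma_{ab}=\one\{b\in N(a)\}$ for $a,b\in S$, and let $\bar\Gamma_{ab}=\max\{\Gamma_{ab},\Gamma_{ba}\}$. The theorem of \cite{motzkin1965} states that the minimum of $p^\top\bar\Gamma p$ over distributions $p$ is the reciprocal of the independence number of the subgraph on $S$. Hence $p^\top\Gamma p\ge\frac12p^\top\bar\Gamma p\ge1/(2\alpha)$ for all $p$. By the minimax theorem, $\max_\pi\min_p\pi^\top\Gamma p\ge1/(2\alpha)$.
\end{proof}

The second is a version of Lemma 1 of \cite{zhang2021}.

\begin{lemma}\label{lem:compare}
Let $(\F_s)$ be a filtration, and let $0\prec W_1\preceq\cdots\preceq W_n$ be $d\times d$ matrices such that $W_s$ is $\F_{s-1}$-measurable. Let $Y_s,Z_s$ be $\F_s$-measurable, with $0\preceq Y_s,Z_s\preceq W_s$ and $\E[Y_s\mid\F_{s-1}]=\E[Z_s\mid\F_{s-1}]$. Then with probability at least $1-\delta$,
\[
\sum_{s=1}^nY_s\preceq2\sum_{s=1}^nZ_s+10\ln(nd/\delta)\,W_n.
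\]
\end{lemma}

\begin{proof}
Let $D_s=\frac1{10}\sum_{r\le s}(Y_r-2Z_r)$ and $\Phi_s=\tr\exp(W_s^{-1/2}D_sW_s^{-1/2})$. Put $Y=W_s^{-1/2}Y_sW_s^{-1/2}$, define $Z$ likewise, and let $F=(Y-2Z)/10$. Since $0\preceq Y,Z\preceq I$,
\[
e^F\preceq I+F+F^2\preceq I+\frac{Y-2Z}{10}+\frac{2Y+8Z}{100}.
\]
So $\E[e^F\mid\F_{s-1}]\preceq I$, and the Golden--Thompson inequality gives
\[
\E[\Phi_s\mid\F_{s-1}]\le\tr\exp(W_s^{-1/2}D_{s-1}W_s^{-1/2}).
\]
For $s=1$ the right side is $d$. For $s>1$ it is $\tr\exp(QRQ^\top)$, where $R=W_{s-1}^{-1/2}D_{s-1}W_{s-1}^{-1/2}$ and $Q=W_s^{-1/2}W_{s-1}^{1/2}$ is a contraction. If $R_+$ is the positive part of $R$, the ordered eigenvalues satisfy $\lambda_i(QRQ^\top)\le\lambda_i(QR_+Q^\top)\le\lambda_i(R_+)$. The right side is therefore at most $\Phi_{s-1}+d$. Thus $\E\Phi_n\le nd$, and by Markov's inequality $D_n\preceq\ln(nd/\delta)W_n$ with probability at least $1-\delta$.
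\end{proof}

\section{An estimator for correlated side observations}

\subsubsection*{The width of a neighborhood}

Fix a context. For an arm $a$ and a matrix $V\succ0$, define
\[
w_a(V):=\max_p\ \tr\Big[\big(V^{-1/2}\Lambda_pV^{-1/2}\big)^{1/2}\Big],\qquad\Lambda_p:=\sum_{b\in N(a)}p_bx_bx_b^\top,
\]
where $p$ ranges over distributions on $N(a)$. If $N(a)=\{a\}$, this is the usual confidence width $\|x_a\|_{V^{-1}}$. In general, an optimality condition like those of \cite{kiefer1974} gives an ellipsoid that encloses the neighborhood. The same condition gives a way to combine the observed rewards that is stable under any correlation.

\begin{lemma}\label{lem:width}
The function $w_a$ is convex and nonincreasing in the semidefinite order, and $w_a(\lambda V)=\lambda^{-1/2}w_a(V)$ for $\lambda>0$. Moreover, writing $w=w_a(V)$, there are a matrix $M\succeq0$ and vectors $(v_b)_{b\in N(a)}$ such that
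\begin{enumerate}
\item[(i)] $x_bx_b^\top\preceq M$ for all $b\in N(a)$;
\item[(ii)] $\tr(V^{-1}M)=w^2$ and $\tr M\le w\sqrt{\tr V}$;
\item[(iii)] $\sum_bv_bx_b^\top=M$;
\item[(iv)] $\|\sum_br_bv_b\|_{V^{-1}}\le w$ for all $r\in[-1,1]^{N(a)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\Lambda\succ0$ we have $\tr[(V^{-1/2}\Lambda V^{-1/2})^{1/2}]=\tr[(\Lambda^{-1/2}V\Lambda^{-1/2})^{-1/2}]$. This is convex and nonincreasing in $V$, because the scalar function $z^{-1/2}$ is convex and decreasing. Both properties pass to singular $\Lambda$ by continuity, and then to the maximum over $p$. The scaling is immediate.

If $w=0$, all features in $N(a)$ vanish, and we take $M=0$ and $v_b=0$. Otherwise let $p$ be a maximizer, and put
\[
u_b=V^{-1/2}x_b,\qquad\Sigma=\sum_bp_bu_bu_b^\top,\qquad R=\Sigma^{1/2},
\]
so that $w=\tr R$. Fix $b\in N(a)$ and let $\Sigma_z=(1-z)\Sigma+zu_bu_b^\top$ for $0\le z\le1/2$.

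Suppose that $u_b$ is outside the range of $\Sigma$. Since $\Sigma_z\succeq(1-z)\Sigma$ and $\Sigma_z\succeq z(\Sigma+u_bu_b^\top)$, and the latter matrix has larger rank, $\tr\Sigma_z^{1/2}\ge\sqrt{1-z}\,w+\sqrt{\lambda z}$ for some $\lambda>0$ independent of $z$. For small $z$ this contradicts maximality. So every $u_b$ lies in the range of $R$. Let $R^+$ be the pseudoinverse. Differentiating $\tr\Sigma_z^{1/2}$ at $z=0$, within this range, gives $u_b^\top R^+u_b\le w$. Equivalently, $u_bu_b^\top\preceq wR$.

Now define
\[
M=wV^{1/2}RV^{1/2},\qquad v_b=wp_bV^{1/2}R^+u_b.
\]
Then (i), (iii) and the first part of (ii) follow by substitution. By Cauchy--Schwarz for the Frobenius norm,
\[
\tr M\le w\|V^{1/2}\|_F\|RV^{1/2}\|_F=w\sqrt{\tr V\cdot\tr\Lambda_p}\le w\sqrt{\tr V}.
\]
Finally, for every unit vector $u$,
\[
\Big(\sum_bp_br_b\ip{u}{R^+u_b}\Big)^2\le\sum_bp_b\ip{u}{R^+u_b}^2=u^\top R^+\Sigma R^+u\le1,
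\]
which proves (iv).
\end{proof}

\subsubsection*{Two kinds of updates}

The estimator has a threshold $\tau\in(0,1/12]$ and a forgetting rate $\kappa\in[0,1/12]$. It keeps a matrix $V$, initially $I$. After arm $a$ is pulled and the rewards $(X_b)_{b\in N(a)}$ are observed, it takes $w,M,(v_b)$ from Lemma~\ref{lem:width} at the current $V$ and forms
\[
\omega=\min\{1,\tau/w^2\},\qquad A=\omega M,\qquad y=\omega\sum_{b\in N(a)}X_bv_b,
\]
with $\omega=1$ if $w=0$. By (iii), the mean of $y$ given the past and the context is $A\theta$. By (ii) and (iv),
\begin{align}
\|y\|_{V^{-1}}^2\le\tr(V^{-1}A)=\min\{w^2,\tau\},\qquad\tr A\le\sqrt{\tr V}. \label{eqn:step}
\end{align}
In particular, $A\preceq\tau V$ and $yy^\top\preceq\tau V$. The pair $(A,y)$ is then used in exactly one of two ways.
\begin{itemize}
\item A \emph{design update} replaces $V$ by $(1-\kappa)V+2A-yy^\top$.
\item An \emph{estimation update} stores the pair and leaves $V$ unchanged. We mark stored pairs with a prime.
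\end{itemize}
Summing over the updates of each kind made so far, define
\[
H=I+2\sum_sA_s,\qquad B=I+\sum_sA'_s,\qquad\hat\theta=B^{-1}\sum_sy'_s.
\]

\begin{lemma}\label{lem:potential}
Suppose that $n$ design updates have been made. Let $V_s$ and $w_s$ be the matrix and the width used in the $s$-th one, and let $V_{n+1}$ be the current matrix. Then every $V_s$ is positive definite, and
\begin{align}
V_{n+1}+\kappa\sum_{s=1}^nV_s+\sum_{s=1}^ny_sy_s^\top&=H, \label{eqn:identity}\\
\sum_{s=1}^n\min\{w_s^2,\tau\}&\le4d\ln(n+1)+3\kappa nd. \label{eqn:potential}
\end{align}
\end{lemma}

\begin{proof}
Let $f_s=\min\{w_s^2,\tau\}$ and $F=V_s^{-1/2}V_{s+1}V_s^{-1/2}-I$. By \eqref{eqn:step}, $-(\kappa+\tau)I\preceq F\preceq2\tau I$. So $F$ has operator norm at most $1/6$, and $V_{s+1}\succ0$. Summing the updates gives \eqref{eqn:identity}.

Again by \eqref{eqn:step}, $\tr F\ge f_s-\kappa d$, and the nuclear norm of $F$ is at most $3f_s+\kappa d$. Hence
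\[
\ln\det V_{s+1}-\ln\det V_s\ge\tr F-\tr F^2\ge f_s-\kappa d-\frac{3f_s+\kappa d}{6}=\frac{f_s}2-\frac{7\kappa d}6.
\]
Also, $\tr V_{s+1}\le\tr V_s+2\sqrt{\tr V_s}\le(\sqrt{\tr V_s}+1)^2$. So $\tr V_{n+1}\le d(n+1)^2$, and thus $\ln\det V_{n+1}\le2d\ln(n+1)$. Summing over $s$ proves \eqref{eqn:potential}.
\end{proof}

Identity \eqref{eqn:identity} is the reason for subtracting $yy^\top$. It shows that $H$ dominates the observed second moments, however the rewards are correlated. Since $H$ only increases, it also dominates every earlier value of $V$. The next lemma transfers these facts to the stored pairs.

\begin{lemma}\label{lem:balance}
Run the estimator for $n$ steps adapted to a filtration $(\F_s)$. Step $s$ consists of at most one estimation update $(A'_s,y'_s)$ followed by at most one design update $(A_s,y_s)$, where an absent update is recorded as $(0,0)$. Suppose that the two pairs have the same conditional law given $\F_{s-1}$. Let $\Omega_s=\E[y'_sy_s'^\top\mid\F'_s]$ for some $\sigma$-fields $\F_{s-1}\subseteq\F'_s\subseteq\F_s$. If $40\tau\ln(nd/\delta)\le1$, then with probability at least $1-2\delta$ the final matrices satisfy
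\begin{align}
H\preceq8B,\qquad\sum_{s=1}^n\Omega_s\preceq18B. \label{eqn:good}
\end{align}
On this event, $\|y'_s\|_{B^{-1}}^2\le8\tau$ for all $s$.
\end{lemma}

\begin{proof}
Let $W_s$ be $\tau$ times the value of $H$ before step $s$. By \eqref{eqn:step} and \eqref{eqn:identity}, each of $A_s$, $A'_s$, $y_sy_s^\top$ and $\Omega_s$ is at most $W_s$. Two applications of Lemma~\ref{lem:compare} give, with probability at least $1-2\delta$,
\[
\sum_sA_s\preceq2\sum_sA'_s+\frac H4,\qquad\sum_s\Omega_s\preceq2\sum_sy_sy_s^\top+\frac H4\preceq\frac94H.
\]
The first inequality implies $H\preceq I+4\sum_sA'_s+H/2$, so $H\preceq8B$, and \eqref{eqn:good} follows. The last claim follows from \eqref{eqn:step}, since every value of $V$ is at most $H\preceq8B$.
\end{proof}

\subsubsection*{A union bound over neighborhoods}

The following lemma is where $\log K$ is replaced by $\log\alpha$.

\begin{lemma}\label{lem:error}
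Let $A'_s\succeq0$ be deterministic, let $y'_s$ be independent with $\E y'_s=A'_s\theta$, and define $B$ and $\hat\theta$ as above. Suppose that $\sum_s\E[y'_sy_s'^\top]\preceq18B$ and that $\|y'_s\|_{B^{-1}}^2\le8\tau$ almost surely. Then for every fixed context, every nonempty $S\subseteq[K]$, and every $q$ with $\ell\le q\le1/\tau$,
\[
\Big\|\max_{b\in S}\big|\ip{x_b}{\hat\theta-\theta}\big|\Big\|_{L^{4q}}\le C_0\sqrt q\ \max_{a\in S}w_a(B).
\]
\end{lemma}

\begin{proof}
Let $\bar w=\max_{a\in S}w_a(B)$ and
\[
\zeta=B^{1/2}(\hat\theta-\theta)=\sum_sB^{-1/2}(y'_s-A'_s\theta)-B^{-1/2}\theta.
\]
Project this on a unit vector $u$. The summands become independent centered variables, bounded by $2\sqrt{8\tau}$ and with total variance at most $18$. The last term is at most $1$ in absolute value. The moment form of Bernstein's inequality gives
\begin{align}
\|\ip u\zeta\|_{L^{4q}}\le C(\sqrt q+q\sqrt\tau)\le C\sqrt q. \label{eqn:marginal}
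\end{align}

Suppose first that $\ell=\ln(e\alpha)$. For $a\in S$, let $M_a$ be the matrix of Lemma~\ref{lem:width} at $V=B$, and let $Q_a=\|\hat\theta-\theta\|_{M_a}^2$. Diagonalizing $B^{-1/2}M_aB^{-1/2}$, we can write $Q_a=\sum_i\lambda_i\ip{u_i}{\zeta}^2$ with deterministic unit vectors $u_i$ and weights $\lambda_i\ge0$ that sum to $w_a(B)^2$. By \eqref{eqn:marginal} and the triangle inequality, $\|Q_a\|_{L^{2q}}\le Cq\bar w^2$. By (i), $\ip{x_b}{\hat\theta-\theta}^2\le Q_a$ whenever $b\in N(a)$. With $\pi$ from Lemma~\ref{lem:dominate}, it follows that
\[
\max_{b\in S}\big|\ip{x_b}{\hat\theta-\theta}\big|^{4q}\le2\alpha\sum_{a\in S}\pi_aQ_a^{2q}.
\]
Take expectations and use $(2\alpha)^{1/(4q)}\le e^{1/4}$.

Suppose now that $\ell=d$. Since $b\in N(b)$, properties (i) and (ii) give $\|x_b\|_{B^{-1}}\le\bar w$ for $b\in S$. So the maximum error is at most $\bar w\|\zeta\|$. The unit sphere has a $1/2$-net of size at most $5^d$, and $\|\zeta\|$ is at most twice the maximum of $|\ip u\zeta|$ over this net. By \eqref{eqn:marginal}, the $L^{4q}$ norm of $\|\zeta\|$ is at most $2\cdot5^{d/(4q)}C\sqrt q$. This suffices, as $q\ge d$.
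\end{proof}

\section{Improved result}

Let $n_0$ be the least positive integer such that
\begin{align}
n\ge120^2\,d\ell\ln^4(n+1)\qquad\text{for all }n\ge n_0. \label{eqn:n0}
\end{align}
Since $\ell\le d$, we have $n_0\le Cd\ell\ln^4(2d)$. The algorithm runs in epochs $k=0,1,\ldots$. Epoch $k$ consists of $n=2^kn_0$ pairs of rounds and uses a fresh estimator with parameters
\[
L=\ln(n+1),\qquad\eps=\sqrt{d\ell/n},\qquad\tau=\eps L/\ell,\qquad\kappa=L/n.
\]
By \eqref{eqn:n0}, we have $d\le n$ and $\eps L^2\le1/120$. Hence $\kappa,\tau\le1/12$, $\tau\ell\le1$ and $40\tau\ln(n^2d)\le1$.

Let $\hat\theta_k$ be the estimate at the end of epoch $k-1$, with $\hat\theta_0=0$. For a given context, let $\hat\mu_a$ be $\ip{x_a}{\hat\theta_k}$ clipped to $[-1,1]$. Throughout epoch $k$, the algorithm pulls an arm that maximizes
\[
\hat\mu_a+\beta_a(V),\qquad\text{where }\ \beta_a(V):=4\min\{1,\,w_a(V)^2/\tau\}.
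\]
The first round of each pair is used for an estimation update and the second for a design update. The algorithm does not need to know $T$, and it never computes an independent or dominating set.

\begin{theorem}\label{thm:upper}
For every $K$, $\theta$, $P$ and $T$, this algorithm satisfies
\[
\bar R_T\le C\sqrt{dT\ell}+Cd\ell\ln^4(2d).
\]
\end{theorem}

\begin{proof}
Fix an epoch $k$, and let $V_s$ be the matrix used in both rounds of pair $s$. Let $c$ be a test context drawn from $P$ independently of everything else. Unless we say otherwise, quantities indexed by arms refer to $c$. Define
\[
\hat\Delta_a=\max_b\hat\mu_b-\hat\mu_a\in[0,2],\qquad g_s=\max_a\big(\beta_a(V_s)-\hat\Delta_a\big)\ge0,\qquad\bar g=\frac1n\sum_{s=1}^ng_s.
\]

\subsubsection*{The cost of exploration}

By \eqref{eqn:potential}, the bonuses of the arms pulled in the design rounds sum to at most $(4/\tau)\cdot7dL=28n\eps$. In any round of pair $s$, the pulled arm $a$ satisfies $\beta_a(V_s)=g_s+\hat\Delta_a$, with all terms evaluated at that round's context. Given $(\hat\theta_k,V_s)$, the two contexts of pair $s$ and the test context all have the same law. Therefore
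\begin{align}
\E\bar g\le28\eps,\qquad\E\sum_{t\in\text{epoch }k}\hat\Delta_{t,a_t}\le56n\eps. \label{eqn:cost}
\end{align}

\subsubsection*{The widths at the end of the epoch}

Apply Lemma~\ref{lem:balance} with one step per pair and $\delta=1/n$, letting $\F'_s$ add the context of the $s$-th estimation round to $\F_{s-1}$. The event $\mathcal E$ that \eqref{eqn:good} holds has probability at least $1-2/n\ge1-2\eps$.

Suppose that $\mathcal E$ holds and $\bar g<1$. At least $n/2$ indices $s$ have $g_s\le2\bar g<2$. For these indices, every arm has $\beta_a(V_s)\le2\bar g+\hat\Delta_a<4$. No bonus is truncated, so
\[
w_a(V_s)^2\le\frac\tau4(2\bar g+\hat\Delta_a)\qquad\text{for all }a.
\]
By convexity of $w_a$, the same bound holds at the average $\bar V$ of these matrices. By \eqref{eqn:identity} and \eqref{eqn:good}, $8B\succeq H\succeq(\kappa n/2)\bar V=(L/2)\bar V$. Lemma~\ref{lem:width} now gives
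\begin{align}
w_a(B)^2\le\frac{16}L\cdot\frac\tau4(2\bar g+\hat\Delta_a)=\frac{4\eps}\ell(2\bar g+\hat\Delta_a)\qquad\text{for all }a. \label{eqn:widths}
\end{align}
The factor $L$ has cancelled, which is the purpose of forgetting.

\subsubsection*{The error of the next estimate}

Let $\G$ be generated by the earlier epochs, the design rounds of this epoch, the contexts of its estimation rounds, and $c$. The rewards of the estimation rounds affect no decision within the epoch. So $\G$ determines all $V_s$, $A'_s$ and $\Omega_s$, as well as $\bar g$ and $\mathcal E$. Given $\G$, the vectors $y'_s$ are independent, with means $A'_s\theta$ and second moments $\Omega_s$. Hence Lemma~\ref{lem:error} applies conditionally on $\G$ whenever $\mathcal E$ holds.

For $j\ge0$, define
\[
r_j=2^j(\eps+\bar g),\qquad S_j=\{a:\hat\Delta_a\le r_j\},\qquad e_j=\max_{b\in S_j}\big|\ip{x_b}{\hat\theta_{k+1}-\theta}\big|.
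\]
On $\mathcal E'=\mathcal E\cap\{\bar g<1\}$, inequality \eqref{eqn:widths} gives $w_a(B)^2\le12\eps r_j/\ell$ for $a\in S_j$. Lemma~\ref{lem:error} with $q=\ell$ then yields $\E[e_j^4\mid\G]\le C\eps^2r_j^2$ on $\mathcal E'$. Since $\sum_j1/r_j\le2/\eps$, this and \eqref{eqn:cost} show that
\[
U:=\eps+2\bar g+2\cdot\one_{\mathcal E^c}+1000\cdot\one_{\mathcal E'}\sum_{j\ge0}\frac{e_j^4}{r_j^3}
\]
satisfies $\E U\le C_1\eps$. We claim that the clipped predictions $\hat\mu^+_b$ of epoch $k+1$ obey
\begin{align}
|\hat\mu^+_b-\mu_b|\le\tfrac15\hat\Delta_b+U\qquad\text{for all }b. \label{eqn:next}
\end{align}
Outside $\mathcal E'$ this holds because $U\ge2$. On $\mathcal E'$, take the least $j$ with $b\in S_j$, so that $r_j\le\eps+\bar g+2\hat\Delta_b$. Clipping does not increase the error, and $e_j\le r_j/10+1000e_j^4/r_j^3$. This proves \eqref{eqn:next}.

\subsubsection*{Combining the epochs}

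Let $\rho_k=\max_b(|\hat\mu_b-\mu_b|-\Delta_b/4)\ge0$, computed from the predictions of epoch $k$. Then $|\max_b\hat\mu_b-\max_b\mu_b|\le\rho_k$, and so
\begin{align}
\tfrac34\Delta_b-2\rho_k\le\hat\Delta_b\le\tfrac54\Delta_b+2\rho_k\qquad\text{for all }b. \label{eqn:gaps}
\end{align}
By \eqref{eqn:next} and the upper bound in \eqref{eqn:gaps}, $\rho_{k+1}\le\frac25\rho_k+U$. Write $n_k$ and $\eps_k$ for the parameters of epoch $k$. Since $\rho_0\le1$ and $\eps_{k+1}=\eps_k/\sqrt2$, induction gives
\[
\E\rho_k\le(2/5)^k+4C_1\eps_k.
\]
Each context in epoch $k$ is independent of $\hat\theta_k$. By \eqref{eqn:cost} and the lower bound in \eqref{eqn:gaps}, the expected regret of the whole epoch is at most
\[
\tfrac43\cdot56n_k\eps_k+\tfrac83\cdot2n_k\E\rho_k\le C\sqrt{d\ell n_k}+Cn_0(4/5)^k.
\]
Every epoch that has started by round $T$ has $n_k\le\max\{n_0,T\}$. Summing the two geometric series, and using $d\ell\le n_0$, gives $\bar R_T\le C\sqrt{dT\ell}+Cn_0$.
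\end{proof}

\section{A matching lower bound}

We apply Assouad's method to a hypercube of features placed on an independent set. An arm outside this set may observe the entire hypercube, so we correlate the rewards to limit what such an arm reveals.

\begin{theorem}\label{thm:lower}
Let $G$ be any graph with all self-loops on $K\ge2$ arms, and let $\alpha$ be its independence number. Let $d\ge2$ and $T\ge d\max\{d,4\ell^3\}$. For every algorithm there is an instance, with $G_t=G$ in all rounds, on which $\bar R_T\ge\sqrt{dT\ell}/140$.
\end{theorem}

\begin{proof}
Let $m$ be the largest odd integer that is at most $\min\{d-1,\max\{1,\lfloor\log_2\alpha\rfloor\}\}$. Then $\ell/6\le m\le3\ell/2$, so $T\ge dm^3$. Choose $2^m$ arms, the \emph{cube arms}, and label them by $\sigma\in\{\pm1\}^m$. If $\alpha\ge2$, choose them to be independent. If $\alpha=1$, then $m=1$ and any two arms will do.

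Let $h=\lfloor(d-1)/m\rfloor$ and $d'=hm\ge d/4$, and divide the first $d'$ coordinates into $h$ blocks of size $m$. For independent uniform signs $\xi_1,\ldots,\xi_m$, let $\chi=\E|\sum_i\xi_i|/\sqrt m$. Comparing the first, second and fourth moments gives $1/\sqrt3\le\chi\le1$. Put
\[
\gamma=\tfrac18\sqrt{d'/T},\qquad\eta=\chi\gamma,
\]
and note that $\gamma m\le1/8$.

Each $\nu\in\{\pm1\}^{h\times m}$ defines an instance. The parameter $\theta$ equals $\eta\nu_j$ on block $j$, equals $-1/2$ in coordinate $d$, and is zero elsewhere. As $T\ge d^2$, we have $\|\theta\|\le1$. A context selects a block $j$ uniformly at random. Cube arm $\sigma$ has feature $\sigma/\sqrt m$ on block $j$ and zero elsewhere. Every other arm has the last coordinate vector as its feature and has reward $-1/2$. To generate the rewards of the cube arms, draw $\xi\in\{\pm1\}^m$ with probability $2^{-m}(1+\gamma\ip{\nu_j}\xi)$ and set
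\[
X_\sigma=\sgn\ip\sigma\xi.
\]
Under the uniform law on $\xi$, the variable $X_\sigma$ has mean zero and $\xi_iX_\sigma$ has mean $\sigma_i\chi/\sqrt m$. So under the stated law, $X_\sigma$ has mean $\eta\ip{\nu_j}\sigma/\sqrt m$, as the model requires.

Let $\nu$ be uniformly random. Let $O_j$ count the pulls of non-cube arms in rounds with block $j$, and let $O=\E\sum_jO_j$. Each such pull costs at least $1/2$. If $O\ge T/m$, the average regret is at least $T/(2m)\ge\frac12\sqrt{dTm}$, and we are done. Assume that $O<T/m$.

Let $\nu'$ be $\nu$ with entry $(j,i)$ flipped. Only rounds with block $j$ distinguish the two instances. We bound the KL divergence of such a round by the $\chi^2$ divergence. Every observation is a function of $\xi$, so any pull contributes at most $(2\gamma)^2/(1-\gamma m)\le8\gamma^2$. If $m>1$, the only random reward that a cube arm sees is its own. This is a sign whose mean is at most $1/8$ in absolute value and changes by $2\eta/\sqrt m$, so the pull contributes at most $8\gamma^2/m$. That bound also holds when $m=1$. By the chain rule, the laws of the two histories satisfy
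\[
\mathrm{KL}(\mathbb P_\nu\,\|\,\mathbb P_{\nu'})\le8\gamma^2\Big(\frac T{hm}+\E_\nu O_j\Big).
\]
The average of the right side over $\nu$ and $(j,i)$ is at most $16\gamma^2T/d'=1/4$. By the inequalities of Pinsker and Jensen, the average total variation distance is less than $1/2$.

Let $\sigma^{t,j}$ be the label of the arm that the algorithm would pull in round $t$ if the block were $j$, where non-cube arms are labelled $(1,\ldots,1)$. The gap of that arm is at least $(2\eta/\sqrt m)\,|\{i:\sigma^{t,j}_i\ne\nu_{j,i}\}|$. For non-cube arms, this uses $\eta\sqrt m\le1/2$. Pairing $\nu$ with $\nu'$ shows that the probability of $\sigma^{t,j}_i\ne\nu_{j,i}$, averaged over $\nu$ and $(j,i)$, is at least $1/4$. The average regret is therefore at least
\[
\frac{T\eta\sqrt m}2\ge\frac{\sqrt{d'Tm}}{16\sqrt3}\ge\frac{\sqrt{dT\ell}}{140}.\qedhere
\]
\end{proof}

\section{Arbitrary context sequences}\label{sec:oblivious}

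The replacement of $\log K$ by $\log\alpha$ does not depend on the contexts being i.i.d.

\begin{theorem}\label{thm:oblivious}
Let $T\ge3$ be known. Let $c_1,\ldots,c_T$ be arbitrary contexts, fixed in advance and revealed one at a time. Let the reward vectors $X_t\in[-1,1]^K$ be independent across rounds, with $\E X_{t,a}=\ip{x_{t,a}}\theta$. There is an algorithm with
\[
\bar R_T\le C\sqrt{dT(\ell+\ln T)\ln T}.
\]
\end{theorem}

\begin{proof}
We may assume $d\le T$, since $\bar R_T\le2T$. Let $q=\ell+\ln T$, $J=\lceil\log_2T\rceil$ and $\gamma_0=\min\{1/50,1/(8e^2C_0^2)\}$. For each layer $j\le J$, keep an estimator $(V^j,B^j,\hat\theta^j)$ with $\kappa=0$ and threshold $\tau_j=\gamma_04^{-j}/q$. In each round, start from $S_1=[K]$ and do the following for $j=1,\ldots,J$.
\begin{itemize}
\item If some $a\in S_j$ has $w_a(V^j)^2>\tau_j$, pull it. Toss a fair coin to choose between a design update and an estimation update of layer $j$, and end the round.
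\item Otherwise the round \emph{passes} layer $j$. Let $S_{j+1}$ consist of the arms $b\in S_j$ for which $\ip{x_b}{\hat\theta^j}$ is within $2^{1-j}$ of its maximum over $S_j$.
\end{itemize}
If the round passes every layer, pull any arm in $S_{J+1}$.

We claim that, for each $t$ and $j$,
\begin{align}
\Pr\Big(\text{round $t$ passes layer $j$ and }\max_{b\in S_j}\big|\ip{x_{t,b}}{\hat\theta^j-\theta}\big|>2^{-j}\Big)\le3T^{-3}. \label{eqn:pass}
\end{align}
Without changing the law of the process, give each round an independent copy of its reward vector for each layer and each kind of update. Let $\G$ be generated by all coins, all copies for layers below $j$, and the design copies for layer $j$. In every round, $\G$ determines whether layer $j$ is reached, the set $S_j$, the matrices $V^j$ and $B^j$, and the arm pulled at layer $j$, if any. The estimation copies for layer $j$ are independent of $\G$.

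Apply Lemma~\ref{lem:balance} to layer $j$ over the first $t-1$ rounds, with $\delta=T^{-3}$ and with $\F'_s$ adding the coin of round $s$ to $\F_{s-1}$. The two pairs have the same conditional law because the coin is fair, and $40\tau_j\ln(T^5)\le1$. So \eqref{eqn:good} fails with probability at most $2T^{-3}$; for $t=1$ it holds trivially. The event \eqref{eqn:good} belongs to $\G$, and on it Lemma~\ref{lem:error} applies conditionally on $\G$. If in addition round $t$ passes layer $j$, then $V^j\preceq8B^j$ gives $w_a(B^j)^2\le8\tau_j$ for all $a\in S_j$. The conditional $L^{4q}$ norm of the maximum error is then at most $C_0\sqrt{8q\tau_j}\le2^{-j}/e$. By Markov's inequality, the error exceeds $2^{-j}$ with conditional probability at most $e^{-4q}\le T^{-3}$. This proves \eqref{eqn:pass}.

With probability at least $1-3/T$, none of the events in \eqref{eqn:pass} occurs. In that case an optimal arm is never eliminated, and every arm in $S_j$ has gap at most $8\cdot2^{-j}$. By \eqref{eqn:potential}, layer $j$ makes at most $4d\ln(T+1)/\tau_j$ design updates. As the coin is fair, the expected number of rounds that end at layer $j$ is at most $4^jQ$, where $Q=8dq\ln(T+1)/\gamma_0$. The failure event contributes at most $6$ to the regret, and the rounds that pass all layers contribute at most $4$. Hence
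\[
\bar R_T\le10+8\sum_{j\ge1}2^{-j}\min\{T,4^jQ\}\le10+32\sqrt{TQ}.\qedhere
\]
\end{proof}

\section{Discussion}

Theorems~\ref{thm:upper} and~\ref{thm:lower} determine the value of each feedback graph up to universal constants. Let $\mathcal R_T(G,d)$ be the minimax pseudo-regret over instances with i.i.d.~contexts, dimension $d$ and fixed graph $G$.

\begin{corollary}
For every graph $G$ with all self-loops on at least two arms, every $d\ge2$, and every $T\ge d\max\{d,4\ell^3\}$,
\[
\mathcal R_T(G,d)=\Theta\Big(\sqrt{dT\min\{\ln(e\,\alpha(G)),\,d\}}\Big).
\]
\end{corollary}

\begin{proof}
We have $\ell\ln^8(2d)\le\max\{\ell^3,\ln^{12}(2d)\}\le CT/d$. So the second term in Theorem~\ref{thm:upper} is at most a constant times the first.
\end{proof}

In the linear model, then, a factor $\log\alpha$ is intrinsic to the problem. This does not decide the question of \cite{mehta2023} about UCB-N and TS-N, which concerns gap-dependent bounds without features.

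Our algorithms see the graph before acting, which UCB-N and TS-N do not, and we do not know whether \eqref{eqn:new} is attainable when changing graphs are revealed only afterwards. Theorem~\ref{thm:oblivious} also does not cover contexts that react to past rewards. Finally, \cite{li2019} show that for arbitrary context sequences with bandit feedback and sub-Gaussian noise, a factor $\sqrt{\log T}$ is necessary. We leave open the exact dependence on $\log T$ for such sequences under graph feedback.

\end{document}
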